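\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{indentfirst}

\theoremstyle{plain}
\newtheorem{teo}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{ex}{Example}[section]
\newtheorem{rem}{Remark}[section]

\def\P{\mathbb{P}}
\def\C{\mathcal{C}}
\def\F{\mathcal{F}}
\def\K{\mathcal{K}}
\def\Q{\mathbb{Q}}
\def\Qb{\overline{\mathbb{Q}}}
\def\Z{\mathbb{Z}}
\def\ii{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\ord}{ord}

\title{The limiting law of the overlapping function for independent letters:
algebraic independence and rigidity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $S_n$ be the largest self-overlap of a string of $n$ independent, identically
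distributed, non-constant letters, and let $q_k$ be the limit of $\P(S_n=k)$.
We prove that $q_0,q_1,q_2,\dots$ are algebraically independent whenever the alphabet
is finite and the letter probabilities are algebraic numbers.
For uniform measures, the same holds for the limiting probabilities of all possible
sets of overlaps, over all alphabet sizes at once.
For finite or countable alphabets, with no arithmetic assumption, we show that any
infinite subfamily of the $q_k$ determines the letter probabilities up to order,
while no finite subfamily separates all sources.
Examples are given.
\end{abstract}
{\bf Running head} The limiting law of the overlapping function\\
{\bf Subject class} 60C05, 11J85, 37B20, 68R15

\section{Introduction}

Draw $n$ letters independently from a finite or countable alphabet $\C$, with
probabilities $\theta=(p_\alpha)$. We call $\theta$ the \emph{source}.
The overlapping function $S_n$ is the length of the longest proper prefix of the
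string which is also a suffix. This work is about its limiting law
\[
q_k=\lim_{n\to\infty}\P(S_n=k)\ ,\qquad k\ge 0\ .
\]

The number $T_n=n-S_n$ is the earliest time at which the string can occur again.
It governs the corrections to the exponential law for return times \cite{AbVe}.
For ergodic processes of positive entropy, $T_n/n$ tends to one almost surely
\cite{ACS,STV}. Under mixing conditions, its large deviations are described by
R\'enyi entropies \cite{AbVa,HaVa}.

Abadi and Lambert \cite{AbLa} studied the fluctuations of $T_n$. They showed that
$q_k$ exists for every source, and wrote it as $(\sum p_\alpha^2)^k$ minus an infinite
sum of probabilities of overlap events. The convergence was later extended to a class
of $\beta$-mixing processes \cite{AGR}.

The uniform measure has an older history in combinatorics. Nielsen \cite{Nie} found
$q_0$, which is $0.26778\ldots$ for two letters. Guibas and Odlyzko \cite{GuOd} counted
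the strings with a prescribed set of overlaps, and obtained their limiting proportion
from a functional equation (see also \cite{Reg}). Holub and Shallit \cite{HoSh} gave
recurrences and numerical values for the $q_k$.

In these works the probabilities are given by infinite expansions or by limits of
recurrences. Two questions arise. Can the law be put in finite terms, or can some of
its values at least be computed from finitely many others? And how much of the source
does the law retain, beyond the R\'enyi entropy which appears in its leading term?

Our main result answers the first question for every source with a finite alphabet
and algebraic (for instance, rational) probabilities. \emph{The numbers
$q_0,q_1,q_2,\dots$ are algebraically independent.} That is, no non-zero polynomial
with rational coefficients vanishes at finitely many of them. For uniform measures we
prove that all the constants of Guibas and Odlyzko, for all sets of overlaps and all
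alphabet sizes, form one algebraically independent family.

Our second result answers the other question, for all sources. \emph{Two sources
which share infinitely many $q_k$ differ only by a relabelling.} We also find how
fast the laws of two different sources separate. The probabilities below the largest
one are detected through a stretched exponential factor $e^{-\gamma\sqrt k}$.

The starting point is a weighted form of the equation of Guibas and Odlyzko. It gives
one equation of Mahler type for each word. The transcendence of a single constant,
such as Nielsen's, is then a direct application of Mahler's method \cite{Mah}.
To pass from independent functions to independent values we use a theorem of Kubota
\cite{Kub}. Our task is to exclude relations between the equations of different words,
whatever multiplicative relations the $p_\alpha$ may satisfy. This is not automatic:
we exhibit two different sources whose values of $q_0$ have an algebraic ratio.
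To our knowledge, neither theorem was known before. We do not treat dependent letters,
and our method says nothing about the arithmetic nature of the mean $\sum kq_k$.

Section 2 fixes the notation. Section 3 contains the results and some examples.
Section 4 collects the tools, and Section 5 the proofs. Section 6 gives the relation
between two different sources.

\section{Notation and definitions}

The alphabet $\C$ is $\{1,\dots,s\}$ with $s\ge2$, or $\{1,2,\dots\}$. All letters have
positive probability, and they are labelled so that $p_1\ge p_2\ge\cdots$.
When comparing two sources we complete finite vectors with zeros. We put
\[
\rho=p_1\ ,\qquad \nu=\#\{\alpha\ |\ p_\alpha=\rho\}\ ,\qquad
m_t=\sum_{\alpha\in\C}p_\alpha^t\ .
\]
Note that $\rho^2<m_2<1$. A source is \emph{algebraic} if $\C$ is finite and every
$p_\alpha$ belongs to the field $\Qb$ of algebraic numbers.

A word $w$ has length $|w|$ and probability $\P(w)$. The empty word has probability one.

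\begin{defn}
A \emph{border} of $w$ is a word which is both a prefix and a suffix of $w$. The empty
word and $w$ are borders, and a border other than $w$ is \emph{proper}.
We write $B(w)$ for the set of non-empty borders of $w$.
We write $\F(u)$ for the set of non-empty words whose longest proper border is $u$.
\end{defn}

Thus $S_n$ is the length of the longest proper border of the random $n$-string.
Of two borders of $w$, the shorter is a border of the longer. This gives a fact
which we use twice:
\begin{equation}\label{chain}
\text{if $u$ is a proper border of $w$, exactly one border of $w$ lies in $\F(u)$.}
\end{equation}

\begin{defn}
Let $O_n$ be the set of lengths of the non-empty proper borders of the random
$n$-string. A finite set $C$ is \emph{$s$-admissible} if $C=\{|b|\ |\ b\in B(u)\}$ for
some word $u$ over $s$ letters, possibly empty. Under the uniform measure on $s$
letters we put $\pi_s(C)=\lim_n\P(O_n=C)$.
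\end{defn}

Finally, for every word $u$ and every complex $t$ with $\re t>1$, let
\begin{equation}\label{defG}
G_u(t)=\P(u)^t\Big(\frac1{1-m_t}+\sum_{b\in B(u)}\P(b)^{-t}\Big)\ ,\qquad
g_u(t)=1-\sum_{v\in\F(u)}\Big(\frac{\P(v)}{\P(u)}\Big)^t\ .
\end{equation}

\section{Results}

We begin with an explicit series for the law. It shows in particular that the limits
$q_k$ and $\pi_s(C)$ exist. For the uniform measure it goes back to \cite{GuOd}.

\begin{prop}\label{formula}
For every source and every word $u$, the probability that $u$ is the longest proper
border of the $n$-string converges to $\P(u)^2g_u(2)$, and this limit is positive.
Moreover
\[
q_k=\sum_{u\in\C^k}\P(u)^2g_u(2)\ ,\qquad
g_u(2)=1+\sum_{j\ge1}(-1)^j\big(G_u(2^j)-1\big)\prod_{i=1}^{j-1}G_u(2^i)\ .
\]
\end{prop}

The following is our main theorem.

\begin{teo}\label{main}\
\begin{itemize}
\item[a)] For every algebraic source, the numbers $q_k$, $k\ge0$, are algebraically
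independent over $\Q$.
\item[b)] The numbers $\pi_s(C)$, where $s\ge2$ and $C$ runs over the $s$-admissible
sets, are algebraically independent over $\Q$.
\end{itemize}
\end{teo}

A finitely generated field has finite transcendence degree, so we get at once the
next corollary.

\begin{cor}
For an algebraic source, every $q_k$ is transcendental, and no finitely generated
subfield of $\mathbb C$ contains infinitely many of them. In particular, $(q_k)$
satisfies no non-trivial linear recurrence with polynomial coefficients.
\end{cor}

The second theorem compares two arbitrary sources. Primed quantities refer to $\theta'$.

\begin{teo}\label{rigid}
Let $\theta\ne\theta'$ be sources over finite or countable alphabets, with entries in
non-increasing order. Then $q_k\neq q'_k$ for all large $k$. More precisely, as
$k\to\infty$:
\begin{itemize}
\item[a)] If $m_2>m_2'$, then $(q_k-q_k')/m_2^k\to1$.
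\item[b)] If $m_2=m_2'$, let $j$ be the first index with $p_j\ne p_j'$, say $p_j>p_j'$. Then
\[
q_k'-q_k=\rho^{2k}\,e^{-\gamma\sqrt k+O(\log k)}\ ,\qquad
\gamma=2\sqrt{\log\frac1{\nu\rho^2}\,\log\frac{\rho^2}{p_j^2}}\ .
\]
\end{itemize}
\end{teo}

\begin{cor}\label{determines}
Let $I$ be a set of non-negative integers. The map $\theta\mapsto(q_k)_{k\in I}$ is
injective on the set of all sources if and only if $I$ is infinite.
\end{cor}

The next proposition gives the exact order of the correction to the geometric term.
We write $\mu$ for the M\"obius function.

\begin{prop}\label{second}
For every source,
\[
\lim_{k\to\infty}\frac{m_2^k-q_k}{\rho^{2k}}
=\sum_{e\ge1}\mu(e)\frac{\nu\rho^{2e}}{1-\nu\rho^{2e}}>0\ .
\]
\end{prop}

\begin{rem}
Since $m_4<\rho^2$, this corrects the bound of order $m_4^k$ stated in
Proposition 3.1\,d) of the arXiv version of \cite{AbLa}. Our proofs do not use the
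estimates of that paper.
\end{rem}

\subsection{Examples}

\begin{ex}[Strings with no overlap]
For the empty word $G_u=1/(1-m_t)$. Hence
\[
q_0=1-\frac{m_2}{1-m_2}+\frac{m_4}{(1-m_2)(1-m_4)}
-\frac{m_8}{(1-m_2)(1-m_4)(1-m_8)}+\cdots\ .
\]
\end{ex}

\begin{ex}[Uniform measure]
For $s=2$ the series give $q_0=0.26778\ldots$ and $q_1=0.30042\ldots$.
For every $s$, the $q_k$ are sums of the $\pi_s(C)$ over disjoint, finite, non-empty
families of sets. By Theorem \ref{main}\,b), the whole table of the $q_k$, indexed by
$s\ge2$ and $k\ge0$, is algebraically independent.
\end{ex}

\begin{ex}[Two close laws]
The sources $\theta=(\frac12,\frac13,\frac1{12},\frac1{12})$ and
$\theta'=(\frac12,\frac14,\frac14)$ have the same $m_2$, $\rho$ and $\nu$, so
Proposition \ref{second} does not distinguish them. Theorem \ref{rigid} gives
$q_k'-q_k=4^{-k}e^{-\gamma\sqrt k+O(\log k)}$ with $\gamma=4\sqrt{\log2\,\log(3/2)}$.
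\end{ex}

\section{Tools for the proofs}

The first lemma is the functional equation. It holds for every source.

\begin{lem}\label{equation}
For every word $u$ and $\re t>1$,
\begin{equation}\label{mahler}
g_u(t)=2-G_u(t)\,g_u(2t)\ .
\end{equation}
For real $t>1$ one has $0\le1-g_u(t)\le G_u(t)-1\le m_t/(1-m_t)$.
\end{lem}

\begin{proof}
A word $w$ with border $u$ is either of the form $uzu$, or consists of two copies of
$u$ which overlap along some $b\in B(u)$. In the second case $\P(w)=\P(u)^2/\P(b)$.
Therefore
\[
G_u(t)=\sum_{w\text{ with border }u}\Big(\frac{\P(w)}{\P(u)}\Big)^t\ .
\]
These words include $u$ and $\F(u)$, and they all begin with $u$. This gives the
inequalities and the absolute convergence of all our series.

Put $x_v=(\P(v)/\P(u))^t$ for $v\in\F(u)$. By (\ref{chain}), $G_u=1+\sum_v x_vG_v$.
Since $B(v)=\{v\}\cup B(u)$, formula (\ref{defG}) gives $G_v=1+x_vG_u$. So
$G_u\,(1-\sum_vx_v^2)=1+\sum_vx_v$, which is (\ref{mahler}).
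\end{proof}

In the rest of this section all sources are algebraic. Each word comes with its
source, and different words may come from different sources.

Let $\K$ be the field of quotients of finite sums $\sum c_\lambda\lambda^t$, where
$c_\lambda\in\Qb$ and the $\lambda$ are positive algebraic numbers. Its elements are
meromorphic on $\mathbb C$, and it contains every $G_u$. Put $\sigma f(t)=f(2t)$.
A non-zero $f\in\K$ has no zeros or poles when $\re t$ is large, and it takes algebraic
values at large integers. If $\sigma f=f$, the Laurent series at $0$ shows that $f$ is
constant, so $f\in\Qb$.

For non-zero $f\in\K$ and $\re\tau>0$, we count the zeros minus the poles of $f$ along
the orbit of $\tau$:
\[
N(f,\tau)=\sum_{j\in\Z}\ord_{2^j\tau}f\ .
\]
Only finitely many terms are non-zero.

\begin{defn}
Two words are \emph{equivalent}, written $u\sim v$, if $G_u/G_v=\sigma h/h$ for some
non-zero $h\in\K$. A word $u$ is \emph{regular} if $G_u(2^{-j})\ne0$ for all $j\ge1$.
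\end{defn}

The next lemma gives three tests for equivalence.

\begin{lem}\label{tests}
If $u\sim v$, then
\begin{itemize}
\item[a)] $G_u(t)/G_v(t)\to2^r$ as $t\to0$, for some $r\in\Z$;
\item[b)] $G_u(t)/G_v(t)>0$ for all sufficiently negative real $t$;
\item[c)] $N(G_u,\tau)=N(G_v,\tau)$ whenever $\re\tau>0$.
\end{itemize}
\end{lem}

\begin{proof}
For a), take $r=\ord_0h$. For b), $h(t)$ is asymptotic to some $c\lambda^t$ as
$t\to-\infty$, so the real function $G_u/G_v$ is asymptotic to $\lambda^t$.
For c), $N(\sigma h,\tau)=N(h,\tau)$.
\end{proof}

The only deep result we import is the following case of a theorem of Kubota \cite{Kub}.
See also \cite[Chapter 3]{Nis}, and \cite{AdFa} for a much more general statement.
For $z=(z_1,\dots,z_d)$ we write $z^2=(z_1^2,\dots,z_d^2)$.

\begin{teo}[Kubota]\label{kubota}
Let $f_1,\dots,f_n\in\Q[[z]]$ converge in a polydisc around the origin and satisfy
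$f_i(z^2)=a_i(z)f_i(z)+b_i(z)$, with $a_i,b_i\in\Q(z)$. Let $\zeta$ be a point of the
polydisc whose coordinates are multiplicatively independent algebraic numbers in
$(0,1)$. Suppose that $a_i$ and $b_i$ are defined, and $a_i$ is non-zero, at the origin
and at every $\zeta^{2^j}$, $j\ge0$. If the $f_i$ are algebraically independent over
$\Qb(z)$, then the numbers $f_i(\zeta)$ are algebraically independent over $\Q$.
\end{teo}

\begin{lem}\label{values}
If finitely many functions $g_u$ are algebraically independent over $\K$, then their
values $g_u(2)$ are algebraically independent over $\Q$.
\end{lem}

\begin{proof}
There are multiplicatively independent algebraic numbers $\beta_1,\dots,\beta_d$ in
$(0,1)$ such that each letter probability involved is a monomial in the $\beta_i$.
This is a device of Loxton and van der Poorten \cite{LoPo}, and we recall the reason.
Let $V$ be the $\Q$-span of the numbers $-\log p_\alpha$. The inclusion
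$V\subset\mathbb R$ lies in the open cone of the linear forms $V\to\mathbb R$ which are
positive at all these numbers. So it is a combination, with positive coefficients, of
a basis of rational forms in that cone. The dual basis $e_1,\dots,e_d$ of $V$ consists
of positive numbers, and each $-\log p_\alpha$ has positive rational coordinates in it.
Take $\beta_i=\exp(-e_i/M)$, with $M$ a common denominator.

Replacing $\beta_i^t$ by $z_i$ in (\ref{defG}), we obtain $\tilde G_u\in\Q(z)$ and
$\tilde g_u\in\Z[[z]]$. The latter converges for $|z_i|<\beta_i^{3/2}$. The proof of
(\ref{mahler}) uses only that the weights of words are multiplicative and summable. Hence
\[
\tilde g_u(z^2)=\big(2-\tilde g_u(z)\big)/\tilde G_u(z)\ .
\]
Let $\zeta=(\beta_1^2,\dots,\beta_d^2)$. Then $\tilde G_u(0)=1$, and
$\tilde G_u(\zeta^{2^j})=G_u(2^{j+1})$ is finite and positive. The substitution
$z_i=\beta_i^t$ embeds $\Qb(z)$ in $\K$, so the $\tilde g_u$ are algebraically
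independent over $\Qb(z)$. Theorem \ref{kubota} applies.
\end{proof}

The next lemma reduces algebraic relations to linear ones. Statements of this kind are
classical \cite{Kub,Nis}. We prove the version we need.

\begin{lem}\label{linear}
Let $U$ be a finite set of words such that the $g_v$, $v\in U$, are algebraically
dependent over $\K$. Then there are $u\in U$ and $r_v\in\K$ with $r_u=1$ such that
\[
\sum_{v\in U}r_vg_v\in\K\ ,\qquad G_u\,\sigma r_v=G_v\,r_v\quad\text{for all }v\in U\ .
\]
\end{lem}

\begin{proof}
We may assume that $U$ is a minimal dependent set. The relations then form a principal
ideal of $\K[Y_v,\,v\in U]$, with generator $P$. Extend $\sigma$ to this ring by
$\sigma Y_v=(2-Y_v)/G_v$. This map preserves the degree, and by (\ref{mahler}) it sends
relations to relations. So $\sigma P\in\K P$.

We have $\partial_v(\sigma P)=-\sigma(\partial_vP)/G_v$. Thus the property
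$\sigma P\in\K P$ passes to partial derivatives. Differentiating and normalizing, we
find a polynomial $L=r+\sum r_vY_v$, with some $r_u=1$, such that $\sigma L\in\K L$.
The coefficient of $Y_u$ shows that $\sigma L=-L/G_u$. The coefficient of $Y_v$ then
gives $G_u\,\sigma r_v=G_vr_v$.

The function $f=r+\sum r_vg_v$ satisfies $\sigma f=-f/G_u$. Suppose $f\neq0$.
Then $f(2t)/f(t)\to-1$ as $t\to+\infty$, because $G_u(t)\to1$. On the other hand,
after clearing denominators, $f$ is an absolutely convergent series
$\sum c_\lambda\lambda^t$ in which the $\lambda$ are bounded and accumulate only at
zero. So $f$ is asymptotic to some $c\lambda^t$, and $f(2t)/f(t)$ is asymptotic to
$\lambda^t>0$. This contradiction gives $f=0$.
\end{proof}

The last lemma is our criterion for independence.

\begin{lem}\label{criterion}
Let $U$ be a finite set of words, and let $\xi_l=\sum_{v\in U}c_{l,v}\,g_v(2)$,
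$1\le l\le n$, with algebraic coefficients $c_{l,v}\ge0$. Suppose that for each $l$
there is a regular word $u_l\in U$ such that
\[
c_{l,u_l}>0\ ,\qquad c_{i,v}=0\quad\text{whenever $i<l$ and $v\sim u_l$}\ .
\]
Then $\xi_1,\dots,\xi_n$ are algebraically independent over $\Q$.
\end{lem}

\begin{proof}
\emph{Step 1: one class.}
Fix an equivalence class in $U$ and a word $u$ in it. For $v$ in the class, write
$G_v/G_u=\sigma h_v/h_v$, that is,
\begin{equation}\label{descent}
h_v(t)=h_v(2t)\,G_u(t)/G_v(t)\ .
\end{equation}
The value $h_v(2^j)$ is algebraic and non-zero for large $j$, and hence for all $j\ge1$
by (\ref{descent}). We normalize $h_v(2)=1$. For algebraic constants $c_v$, the function
$\Psi=\sum_{v\sim u}c_vh_vg_v$ satisfies
\begin{equation}\label{Psi}
\Psi(t)=2\sum_{v\sim u}c_vh_v(t)-G_u(t)\Psi(2t)\ ,\qquad
\Psi(2)=\sum_{v\sim u}c_vg_v(2)\ .
\end{equation}
If $\Psi\in\K$, then $\Psi(2^j)$ is algebraic for large $j$, and (\ref{Psi}) shows that
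$\Psi(2)$ is algebraic.

\emph{Step 2: positivity.}
We claim that $\Psi\notin\K$ if the class contains a regular word and the $c_v$ are
non-negative and not all zero.

On the positive axis, each $G_v$ has a single pole, which is simple and lies at $t=1$.
Also $G_v>0$ for $t>1$. So $v$ is regular exactly when $N(G_v,1)=-1$. By
Lemma \ref{tests}\,c), all words of the class are regular. By (\ref{descent}), each
$h_v$ is then finite at all points $2^{-j}$, $j\ge0$.

Suppose that $\Psi\in\K$, so that (\ref{Psi}) holds on $\mathbb C$. We have $\Psi(2)>0$
by Proposition \ref{formula}, whose proof uses only Lemma \ref{equation}. Thus $\Psi$
has a pole at $1$. Since $G_u(2^{-j})\ne0$, induction gives a pole at every $2^{-j}$.
This is impossible for a function which is meromorphic at $0$.

\emph{Step 3: conclusion.}
In each class choose a maximal set of words $w$ whose functions $h_wg_w$ are linearly
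independent over $\Qb$ modulo $\K$. Let $W$ be the union of these sets.
The $g_w$, $w\in W$, are algebraically independent over $\K$. Otherwise
Lemma \ref{linear} would give a relation supported on the class of some $u\in W$.
Each $r_wh_u/h_w$ would be fixed by $\sigma$, hence constant, against the choice of $W$.
By Lemma \ref{values}, the numbers $g_w(2)$, $w\in W$, are algebraically independent.

For $v\in U$ write $h_vg_v=\sum_w d_{v,w}h_wg_w+R_v$, with $w\in W$ in the class of $v$,
$d_{v,w}\in\Qb$ and $R_v\in\K$. By Step 1, $R_v(2)$ is algebraic. So each $\xi_l$ is an
affine form over $\Qb$ in the $g_w(2)$. It suffices to show that the linear parts of
these forms are linearly independent.

Suppose a non-trivial combination of them vanishes, and let $l$ be the largest index
which occurs. The forms with smaller index do not involve the class of $u_l$. Hence
$\sum_{v\sim u_l}c_{l,v}d_{v,w}=0$ for every $w\in W$ in that class. This means that
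$\sum_{v\sim u_l}c_{l,v}h_vg_v\in\K$, which contradicts Step 2.
\end{proof}

\section{Proofs}

\subsection{Proof of Proposition \ref{formula}}

If the string has a proper border of length $\ell$, its last $\ell$ letters are
determined by the others. Hence
\begin{equation}\label{long}
\P(S_n>n/2)\le\sum_{\ell>n/2}\rho^\ell\longrightarrow0\ .
\end{equation}
Let $E_v$ be the event that $v$ is a proper border of the string. If $|v|\le n/2$, then
$\P(E_v)=\P(v)^2$. By (\ref{chain}), the events $E_v$, $v\in\F(u)$, are disjoint subsets
of $E_u$. What remains of $E_u$ is the event that $u$ is the longest proper border.
By (\ref{long}), its probability tends to
\[
\P(u)^2-\sum_{v\in\F(u)}\P(v)^2=\P(u)^2g_u(2)\ .
\]
Summing over $u\in\C^k$ gives the formula for $q_k$, by dominated convergence.

Now write (\ref{mahler}) as $1-g_u(t)=(G_u(t)-1)-G_u(t)(1-g_u(2t))$ and iterate from
$t=2$. Since $m_t\le\rho^{t-1}$, the bounds of Lemma \ref{equation} show that
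$\prod_iG_u(2^i)$ converges and that the remainder tends to zero. This gives the series.

It remains to prove positivity. Fix two different letters $a,a'$ and an integer $L$ with
$\rho^L<1-\rho$. For large $n$, condition on the event that the string begins with $ua^L$
and ends with $a'^Lu$. Its probability is positive and does not depend on $n$.

A border of length $|u|+j\le n/2$, with $j\ge1$, can be written as $ux=yu$. The words $x$
and $y$ have length $j$ and contain each letter equally often. Now $x$ contains $a$ at
least $\min(j,L)$ times, and $y$ contains $a'$ at least $\min(j,L)$ times. So $j\ge2L$.
Given the second half of the string, the last $j-L$ letters of $x$ are prescribed.
Thus the conditional probability of having some such border is at most
$\sum_{j\ge2L}\rho^{j-L}=\rho^L/(1-\rho)<1$. With (\ref{long}), this gives $g_u(2)>0$.
\qed

\subsection{Proof of Theorem \ref{main}\,a)}

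We remove the common denominator of the functions $G_u$. Put
\[
D_u(t)=(1-m_t)G_u(t)=\P(u)^t\big(1-\psi_u(t)\big)\ ,\qquad
\psi_u(t)=(m_t-1)\sum_{b\in B(u)}\P(b)^{-t}\ .
\]
The function $D_u$ is entire, and it is positive for $t\ge1$. For two words of the same
source, Lemma \ref{tests} holds with $D$ in place of $G$. We note that
\begin{equation}\label{atzero}
D_u(0)=1-(s-1)\,\#B(u)\ ,
\end{equation}
and that $D_u=1-m_t+\P(u)^t$ when $B(u)=\{u\}$.

Let $c=s$ and $c'=s-1$ be the two least likely letters. Let $u_0$ be the empty word, and
\[
u_1=c\ ,\qquad u_k=c^{k-1}c'\quad(k\ge2)\ .
\]
Then $B(u_k)=\{u_k\}$ for $k\ge1$. By Proposition \ref{formula} and
Lemma \ref{criterion}, it is enough to prove the following.

\medskip
\noindent{\bf Claim.} \emph{Each $u_k$ is regular, and it is not equivalent to any
shorter word of the same source.}
\medskip

The empty word has $D_{u_0}=1$, so it is regular. By (\ref{atzero}), $D_v(0)\le0$ for
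every non-empty $v$. By Lemma \ref{tests}\,a), no such $v$ is equivalent to $u_0$.
So we must prove regularity for $k\ge1$, and exclude $u_k\sim v$ for $1\le|v|<k$.

\medskip
\noindent\emph{Three or more letters.}
For real $t\le1/2$,
\begin{equation}\label{half}
m_t-p_c^t\ge\sum_{\alpha\ne c}\sqrt{p_\alpha}>1\ ,
\end{equation}
because the square of the last sum is at least $(1-p_c)+2p_c$. So if $\P(w)\le p_c$,
then $\psi_w>1$ on $[0,1/2]$. For such a word, $D_w$ has at least one positive zero, and
all its positive zeros lie in $(1/2,1)$. In particular $u_k$ is regular for $k\ge1$.

Let $u=u_k$, and suppose that $u\sim v$ with $1\le|v|<k$. Since $\P(u)<p_c$, we have
$D_u(t)>0$ for very negative $t$. If some $b\in B(v)$ had $\P(b)\ge p_c$, then
(\ref{half}) would give $\psi_v(t)\ge(m_t-1)p_c^{-t}>1$ for all $t<0$. This contradicts
Lemma \ref{tests}\,b). Therefore
\[
\P(b)<p_c\qquad\text{for all }b\in B(v)\ .
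\]
In particular, the positive zeros of $D_v$ lie in $(1/2,1)$. An orbit $\{2^jt_0\}$ meets
this interval at most once. By Lemma \ref{tests}\,c), $D_u$ and $D_v$ have a common zero
$t_0\in(1/2,1)$.

Moreover, no border of $v$ is a single letter, so the first and last letters of $v$
differ. The same is then true of every $b\in B(v)$. This has two consequences.
First, $b$ contains a letter other than $c$, so $\P(u)/\P(b)\le p_c^{k-|b|}$.
Second, two words of $B(v)$ cannot have consecutive lengths, since the longer one would
be a power of a letter. With $y=p_c^{t_0}<3^{-1/2}$, we obtain
\[
1=\frac{\psi_v(t_0)}{\psi_u(t_0)}=\sum_{b\in B(v)}\Big(\frac{\P(u)}{\P(b)}\Big)^{t_0}
\le y+y^3+y^5+\cdots<\frac{\sqrt3}2\ ,
\]
a contradiction.

\medskip
\noindent\emph{Two letters.}
Put $x=p_{c'}^t$ and $y=p_c^t$. Then $D_{u_1}=1-x$, and
\[
D_{u_k}=(1-y)\big(1-x(1+y+\cdots+y^{k-2})\big)\qquad(k\ge2)\ .
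\]
For $k=1,2$ there is no positive zero. For $k\ge3$ the second factor increases with $t$.
It is negative at $t=1/2$, since for $p=p_c\le1/2$
\[
(1-p)(1+\sqrt p)^2=1-p^2+2\sqrt p\,(1-p)>1\ .
\]
So $D_{u_k}$ has exactly one positive zero, and it lies in $(1/2,1)$. Thus every $u_k$ is
regular.

Let $u=u_k$, and suppose that $u\sim v$ with $1\le|v|<k$. Since $D_u(0)=0$,
Lemma \ref{tests}\,a) and (\ref{atzero}) give $B(v)=\{v\}$. Hence
\[
D_v=1-x-y+x^iy^l\ ,\qquad i+l=|v|\ .
\]
If $k=2$, then $D_v$ has a simple zero at $0$ and $D_u$ a double one, against
Lemma \ref{tests}\,a). So let $k\ge3$, and let $t_0$ be the positive zero of $D_u$. Since
$\P(v)\ge p_c^{k-1}>\P(u)$,
\begin{equation}\label{right}
D_v(t)>D_u(t)\ge0\qquad\text{for }t\ge t_0\ .
\end{equation}

Suppose first that $\log p_c/\log p_{c'}$ is irrational. By Lemma \ref{tests}\,a), the
derivatives at $0$ satisfy
\[
(i-1)\log p_{c'}+(l-1)\log p_c=2^r(k-2)\log p_c
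\]
for some $r\in\Z$. This forces $i=1$ and $l\ge2$. So $D_v=D_{u_{l+1}}$, whose only
positive zero lies in $(1/2,1)$. By (\ref{right}) this zero is not $t_0$. Then
$N(D_v,t_0)=0<N(D_u,t_0)$, against Lemma \ref{tests}\,c).

Suppose now that $p_c=\lambda^e$ and $p_{c'}=\lambda^{e'}$, with $e,e'$ coprime positive
integers. Here we use a non-real orbit. Both $D_u$ and $D_v$ are polynomials in
$\lambda^t$, so they have the period $\omega=2\pi\ii/\log\lambda$.

If $\re t>0$, then $t$ and $t+\omega/2$ are not both zeros of $D_v$. Indeed, this shift
multiplies each of the four terms of $D_v$ by a sign, and it changes the sign of $x$ or
of $y$. If both points were zeros, the terms which change sign would sum to zero, and so
would the others. The first group would have at least two terms. The second would consist
of $1$ and at most one term of modulus less than one, so it could not sum to zero.

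Start with $M_0=0$. For $j\ge1$ we can therefore choose
$M_j\in\{M_{j-1},M_{j-1}+2^{j-1}\}$ such that
\[
D_v\big((t_0+M_j\omega)/2^j\big)\ne0\ ,
\]
taking the first option whenever possible. By periodicity, later choices do not alter
this value. The zeros of $D_v$ have only finitely many real parts, so $M_j$ is eventually
equal to some $M$. Put $\tau=t_0+M\omega$. Then $D_v(2^j\tau)\ne0$ for $j<0$ by
construction, and for $j\ge0$ by (\ref{right}) and periodicity. But $D_u(\tau)=0$.
This contradicts Lemma \ref{tests}\,c), and the Claim is proved.
\qed

\subsection{Proof of Theorem \ref{main}\,b)}

For each pair $(s,C)$ choose a word $u$ over $s$ letters whose non-empty borders have
lengths $C$. The function $G_u$ depends only on $(s,C)$. By Proposition \ref{formula},
$\pi_s(C)$ is a positive rational multiple of $g_u(2)$. By Lemma \ref{criterion}, it
suffices to show that the chosen words are regular and pairwise non-equivalent.
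With $X=s^t$ we have
\[
\psi_u(t)=(s-X)\,\Sigma_C(X)\ ,\qquad \Sigma_C(X)=\sum_{\ell\in C}X^{\ell-1}\ .
\]

Suppose that $X^a=s^{b}$ for some positive integers $a,b$. Then $X$ is an algebraic
integer, and a prime ideal containing $s$ also contains $X$. It therefore contains
$\psi_u(t)$, so $\psi_u(t)\neq1$ and $D_u(t)\ne0$. Taking $t=2^{-j}$, we see that $u$ is
regular.

The same argument applies along the orbit of $\tau_s=1+2\pi\ii/\log s$. On this orbit,
$1-s^{1-t}$ has a simple zero at $\tau_s$ and no other zero. So $N(G_u,\tau_s)=-1$.
If $v$ comes from the uniform source on $s'<s$ letters, then $1-s'^{\,1-t}$ has no zero
on the orbit, so $N(G_v,\tau_s)\ge0$. Hence words of different alphabets are not
equivalent.

Finally, let $u\sim v$ correspond to $(s,C)$ and $(s,C')$ with $C\ne C'$. By
(\ref{atzero}) and Lemma \ref{tests}\,a), neither set is empty. If $s=2$ and one set is a
singleton, the same two facts show that both are. The Claim excludes this, since the set
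$\{k\}$ corresponds to $u_k$. So either $s\ge3$, or both sets have at least two elements.

On $[0,1/2]$ we then have $\psi_u\ge(s-\sqrt s)\,\#C>1$, and likewise for $\psi_v$.
As before, $D_u$ and $D_v$ have a common zero in $(1/2,1)$. At this zero $1<X<s$ and
\[
\Sigma_C(X)=\Sigma_{C'}(X)=1/(s-X)\ .
\]
Let $n$ be the largest integer lying in exactly one of the two sets, say $n\in C$.
Put $E=C'\cap[1,n-1]$. The last display gives $\Sigma_E\ge X^{n-1}$, and also
$(2-X)\Sigma_E\le(s-X)\Sigma_E\le1$. Therefore
\[
X^{n-1}\le\Sigma_E\le1+(X-1)\Sigma_E\le1+(X-1)(1+X+\cdots+X^{n-2})=X^{n-1}\ .
\]
So equality holds throughout, which forces $s=2$ and $E=C'$. Then $\Sigma_C=X^{n-1}$ and
$C=\{n\}$. We have already excluded this case.
\qed

\subsection{Proof of Proposition \ref{second}}

The longest proper border of a word of length $k+d$ has length $k$ exactly when the least
period of the word is $d$. Let $\Delta_{k,d}$ be the sum of $\P(v)^2$ over these words.
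By Proposition \ref{formula} and (\ref{defG}),
\begin{equation}\label{periods}
m_2^k-q_k=\sum_{d\ge1}\Delta_{k,d}\ ,\qquad \Delta_{k,d}\le\rho^{2k}m_2^d\ .
\end{equation}
The bound holds because $v$ is determined by its prefix $w$ of length $d$, and
$\P(v)\le\P(w)\rho^k$.

Fix $w\in\C^d$, and let $v$ be its periodic extension to length $k+d$, with $k\ge d$.
Then $v$ has least period $d$ if and only if $w$ is primitive, that is, not a power of a
shorter word. As $k\to\infty$, $\P(v)^2/\rho^{2k}$ tends to $\rho^{2d}$ if all the letters
of $w$ have probability $\rho$, and to zero otherwise. There are
$\sum_{e|d}\mu(e)\nu^{d/e}$ primitive words of the first kind. By dominated convergence,
the limit in the proposition is
\[
\sum_{d\ge1}\rho^{2d}\sum_{e|d}\mu(e)\nu^{d/e}\ \ge\ \nu\rho^2\ .
\]
Summing over $d/e$ first gives the stated form.
\qed

\subsection{Proof of Theorem \ref{rigid}}

Part a) follows from Proposition \ref{second}, since $\rho^2<m_2$ for every source.
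So does part b) when $j=1$, since then $\rho'<\rho$ and $\gamma=0$.

Let $m_2=m_2'$ and $j\ge2$, so that $\rho=\rho'$. By (\ref{periods}),
\begin{equation}\label{cut}
q_k'-q_k=\sum_{d\le k^{2/3}}(\Delta_{k,d}-\Delta'_{k,d})
+O\big(\rho^{2k}m_2^{k^{2/3}}\big)\ .
\end{equation}
We show that every term of this sum is positive for large $k$. Call the letters
$1,\dots,j-1$ \emph{common}, and call $\P(v)^2$ the \emph{weight} of $v$. Words made of
common letters cancel in each difference.

Let $d\le k^{2/3}$. In a word of length $k+d$ and period $d$, the $i$-th letter of the
period is repeated $e_i$ times, where
\[
k^{1/3}\le k/d\le e_i\le k/d+2\ ,\qquad e_1+\cdots+e_d=k+d\ .
\]
Put $A_e=\sum_{\alpha<j}p_\alpha^{2e}$. Consider the words whose period contains the
letter $j$ once, and otherwise only common letters. Their least period is $d$, because the
letter $j$ occurs at least twice and its consecutive occurrences are $d$ apart. Their total
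weight under $\theta$ is
\[
Y_d=\sum_{i=1}^dp_j^{2e_i}\prod_{l\ne i}A_{e_l}\ .
\]

Let $\eta=p_j^{-1}(p_j'/p_j)^{2k^{1/3}-1}$, so that $k\eta\to0$. For $e\ge k^{1/3}$,
\[
\sum_{\alpha\ge j}(p'_\alpha)^{2e}\le(p_j')^{2e-1}\le\eta\,p_j^{2e}\ ,
\qquad\text{hence}\qquad m'_{2e}\le(1+\eta)A_e\ .
\]
So under $\theta'$, the words of period $d$ which use a non-common letter have total weight
at most $\eta(1+\eta)^dY_d$. For large $k$ we conclude that
\begin{equation}\label{lower}
\Delta_{k,d}-\Delta'_{k,d}\ge Y_d/2\qquad\text{for all }d\le k^{2/3}\ .
\end{equation}

If $p_j=\rho$, then $\gamma=0$ and $Y_1=\rho^{2k+2}$. By (\ref{periods}), (\ref{cut}) and
(\ref{lower}), $q_k'-q_k$ is of exact order $\rho^{2k}$, as claimed.

If $p_j<\rho$, put $a=\log(1/(\nu\rho^2))$ and $b=\log(\rho^2/p_j^2)$, both positive.
The $\nu$ most likely letters are common, so $A_e\ge\nu\rho^{2e}$. Thus
\[
Y_d\ge\nu^{-1}e^{-2b}\,\rho^{2k}\,e^{-ad-bk/d}\ .
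\]
In the other direction, $m_{2e}=\nu\rho^{2e}(1+o(1/k))$ uniformly for $e\ge k^{1/3}$.
Bounding the weight of all the words which use a non-common letter, we get
\[
\Delta_{k,d}-\Delta'_{k,d}\le\sum_{i=1}^dp_j^{2e_i-1}\prod_{l\ne i}m_{2e_l}
=O\big(d\,\rho^{2k}\,e^{-ad-bk/d}\big)\ .
\]
Now $ad+bk/d\ge2\sqrt{abk}=\gamma\sqrt k$, with equality up to $O(1)$ at
$d=\lceil\sqrt{bk/a}\,\rceil$. The error term in (\ref{cut}) is negligible compared with
$\rho^{2k}e^{-\gamma\sqrt k}$. This proves b).
\qed

\subsection{Proof of Corollary \ref{determines}}

If $I$ is infinite, apply Theorem \ref{rigid}. If $I$ is finite, take $s\ge\#I+2$.
The sources with $p_1>\cdots>p_s>0$ form an open set of dimension $s-1>\#I$. By
(\ref{periods}), each $q_k$ is continuous on it. By invariance of domain, the map is not
injective.
\qed

\section{Non-independence across sources}

In this section we show that part a) of Theorem \ref{main} does not extend to arbitrary
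families of algebraic sources, although part b) holds for all uniform sources at once.
Let $\phi=(1+\sqrt5)/2$.

\begin{prop}
For $\theta=(\phi^{-1},\phi^{-3},\phi^{-4})$ and $\theta'=(\phi^{-1},\phi^{-2})$ one has
\[
q_0=2(1-\phi^{-4})\,q_0'\ .
\]
\end{prop}

\begin{proof}
Put $x=\phi^{-t}$ and $E=1-x-x^2$. Then $1-m_t'=E$ and $1-m_t=(1+x^2)E$.
Let $f$ and $\tilde f$ be the functions $g_u$ of the empty word for $\theta$ and $\theta'$,
seen as power series in $x$. By (\ref{mahler}), the series $\Psi=f/(1-x^2)-2\tilde f$
satisfies
\[
\Psi(x)+\frac{\Psi(x^2)}{E}=\frac2{1-x^2}-4\ .
\]
This equation has only one power series solution, as one sees from the lowest term of the
difference of two solutions. Using $1-3x^2+x^4=(1+x-x^2)E$, one checks that
\[
-\frac{(1-3x+x^2)(1+x)}{1-x}
\]
is a solution. So it equals $\Psi$. It vanishes at $x=\phi^{-2}$, where $f=q_0$ and
$\tilde f=q_0'$.
\end{proof}

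\end{document}
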